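# The oracle property of robust penalized logistic regression in ultra-high dimension with unbounded signal strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianco, Boente and Chebi proved that weighted $M$-estimators for logistic regression with the SCAD or MCP penalty have the oracle property in a fixed model. We allow the dimension $p$, the number $k$ of active covariates and the signal strength $B=(1+\|\beta_0\|_2^2)^{1/2}$ to grow with $n$. Although the loss and the penalty are bounded and non-convex, the oracle estimator is, with high probability, the unique minimizer over all of $\mathbb R^p$. For Gaussian covariates this holds when $Bk\log p=o(n)$ and the active coefficients exceed a multiple of $\sqrt{B\log p/n}$, an order that no method can improve. We also determine, over an explicit range of tuning parameters, when the Sign penalty has the oracle property: it does so exactly when the active coefficients have nearly equal absolute values. For a fixed model, our results give the original oracle theorem under weaker assumptions.

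## 1 Introduction

Logistic regression is often fitted with many candidate covariates, few of which matter, and with some mislabelled observations. Penalties such as SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) address the first difficulty. The bounded losses of Bianco and Yohai (1996) and Croux and Haesbroeck (2003) address the second.

Bianco, Boente and Chebi (2019), henceforth BBC, combined the two. For fixed $p$ and $\beta_0$, they proved that the global minimizer with SCAD or MCP selects the true model and has the same limiting distribution as the estimator that knows this model (their Corollary 5.2 and Theorem 5.7). They also proposed the scale-invariant Sign penalty $\|\beta\|_1/\|\beta\|_2$, for which they obtained no oracle property.

Several extensions have appeared. Bianco *et al.* (2022) let $p$ grow more slowly than $n$, Valdora and Agostinelli (2023) treat other generalized linear models, and Basu *et al.* (2021) study the divergence loss with an adaptive LASSO penalty in high dimension. For the squared loss with an $\ell_1$ penalty, Mei *et al.* (2018) and Beyhum and Portier (2022) give rates when $\|\beta_0\|_2$ is bounded. The latter authors leave variable selection with non-convex penalties open. For the convex likelihood loss, the oracle theory of Fan and Lv (2011), Fan *et al.* (2014) and Loh and Wainwright (2017) concerns local solutions or constrained problems.

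To our knowledge, none of these results gives the sharp dependence on $\|\beta_0\|_2$. This matters as soon as $k$ grows, since coefficients of order one give $B\asymp\sqrt k$. The curvature of the risk is then of order $1/B$ orthogonally to $\beta_0$ and $1/B^3$ along it, so it no longer dominates the concavity of the penalty. The effect of $B$ on estimation has been studied by Kuchelmeister and van de Geer (2023), Hsu and Mazumdar (2024), Chardon *et al.* (2024) and Chen and Mazumdar (2026). Matsumoto and Mazumdar (2025) estimate a sparse direction at a rate that is optimal up to logarithms. These works concern estimation error, rather than the oracle property.

In this paper, we prove the oracle theorem for the estimators of BBC when $p$, $k$ and $B$ all diverge. The minimum signal condition has the optimal order, and the tuning parameter for SCAD and MCP need not depend on $k$ or $B$. For the Sign penalty, we find the threshold for consistent selection and a necessary and sufficient condition for equivalence with the oracle.

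Some ingredients come from earlier work. The norm in which we measure errors is essentially that of Chardon *et al.* (2024). Using the penalty for a first localization follows Zhang and Zhang (2012) and Beyhum and Portier (2022). Rotational invariance is used as in Zhao *et al.* (2022), and our selection threshold is an analogue of the irrepresentable condition of Zhao and Yu (2006). It is known in compressed sensing that the $\ell_1/\ell_2$ ratio is sensitive to the spread of the non-null coefficients; see Xu *et al.* (2020).

Sections 2 and 3 describe the model and the estimators. Section 4 contains the assumptions and the convergence rates, Section 5 the main results, and Section 6 some final comments. All proofs are in the Appendix.

## 2 Preliminaries: the model and the robust loss

We observe $n$ independent copies of $(y,x)\in\{0,1\}\times\mathbb R^p$, where
$$\mathbb P(y=1\mid x)=F(z),\qquad z=x^\top\beta_0,\qquad F(t)=e^t/(1+e^t).$$
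The dimension, the vector $\beta_0\neq0$, the law of $x$ and a non-random weight function $w=w(x)\in[0,1]$ may depend on $n$. Let $S$ be the support of $\beta_0$, let $k=|S|$, and let $\mathbb R^S$ be the space of vectors vanishing outside $S$. Put
$$b=\|\beta_0\|_2,\quad u=\beta_0/b,\quad B=\sqrt{1+b^2},\quad \beta_{\min}=\min_{j\in S}|\beta_{0j}|,\quad d=k\log(ep/k),\quad \bar z=1+|z|.$$

For a fixed function $\rho$ with derivative $\psi$, let $G(t)=\int_0^t\psi(-\log s)\,ds$. The loss is
$$\phi(y,t)=y\rho(-\log F(t))+(1-y)\rho(-\log(1-F(t)))+G(F(t))+G(1-F(t)),$$
and $L_n(\beta)=n^{-1}\sum_i w(x_i)\phi(y_i,x_i^\top\beta)$. Its derivative is $\Psi(y,t)=\partial_t\phi(y,t)=(F(t)-y)\nu(t)$, where
$$\nu(t)=\psi(-\log F(t))(1-F(t))+\psi(-\log(1-F(t)))F(t).$$
We assume the following throughout.

**R** The function $\rho$ is bounded. Its derivative $\psi$ is non-negative, bounded, Lipschitz, and continuously differentiable outside a finite set.

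Then $\nu$ is even, non-negative, bounded, Lipschitz, and continuously differentiable outside a finite set $\mathcal D$. Also, $\int\nu=2\{\rho(\infty)-\rho(0)\}<\infty$. Define
$$A=\mathbb E[wF'(z)\nu(z)xx^\top],\qquad V=\mathbb E[w^2F'(z)\nu^2(z)xx^\top].$$

Errors are measured in the norms
$$\|\delta\|_*^2=\min_{\alpha\in\mathbb R}\{\alpha^2+\|\delta-\alpha\beta_0\|_2^2\}=\|\delta\|_2^2-\frac{(\delta^\top\beta_0)^2}{B^2},\qquad N_*(\delta)=\|\delta\|_*+\frac{\|\delta_{S^c}\|_1}{\sqrt k}.$$
The minimizing $\alpha$ gives the *canonical decomposition* $\delta=\alpha\beta_0+h$. It is linear in $\delta$ and satisfies $\alpha^2+\|h\|_2^2=\|\delta\|_*^2$ and $h_{S^c}=\delta_{S^c}$. Note that $\|\delta\|_2/B\le\|\delta\|_*\le\|\delta\|_2$.

## 3 Robust penalized estimators

The estimator $\hat\beta$ is any global minimizer of $L_n+I_\lambda$ over $\mathbb R^p$. We consider two types of penalty.

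A *folded penalty* is $I_\lambda(\beta)=\sum_jJ_\lambda(|\beta_j|)$, where $J_\lambda$ is continuous and non-decreasing, $J_\lambda(0)=0$ and, for a fixed $a_0\ge1$,
$$a_0^{-1}\min(\lambda t,\lambda^2)\le J_\lambda(t)\le a_0\lambda^2,\qquad J_\lambda\text{ is constant on }[a_0\lambda,\infty).$$
SCAD and MCP with a fixed second tuning constant are folded penalties, and so is $J_\lambda(t)=\min(\lambda t,\lambda^2)$.

The *Sign penalty* is $I_\lambda(\beta)=\lambda\sqrt B\,\|\beta\|_1/\|\beta\|_2$, with $I_\lambda(0)=0$. The factor $\sqrt B$ only rescales the tuning parameter of BBC, so that one range of $\lambda$ serves for both types.

The *oracle estimator* $\tilde\beta$ minimizes $L_n$ over $\mathbb R^S$. We call $\hat\beta$ *oracle-equivalent* if
$$\mathbb P(\operatorname{supp}\hat\beta=S)\to1\qquad\text{and}\qquad\|\hat\beta-\tilde\beta\|_*=o_{\mathbb P}(\sqrt{B/n}).$$
Under the assumptions below, the second requirement says that all linear contrasts of $\hat\beta_S-\tilde\beta_S$ are uniformly negligible relative to their standard errors.

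## 4 Consistency and order of convergence

### 4.1 Assumptions

The following conditions are required for all large $n$, with a constant $K\ge1$ that does not depend on $n$. Write $R_M(h)=(|x^\top h|-M\bar z^{1/4})_+$ and $\Omega=\{F'(z)\nu(z)\ge1/K\}$.

**X1** $\mathbb E[w\mathbf 1\{|z|\le s\}]\le Ks/B$ for all $s\ge1$.

**X2** $\mathbb E[w^2\mathbf 1_\Omega\mathbf 1\{|x^\top\delta|\ge\|\delta\|_*/K\}]\ge1/(KB)$ for all $\delta$.

**X3** There are $K_n\ge1$ with $K_n^2Bd/n\to0$ such that $\lim_{M\to\infty}\limsup_n\omega_n(M)=0$, where
$$\omega_n(M)=BK_n^2\sup_{\|h\|_2\le1}\mathbb E\big[\exp\{wR_M(h)^2/K_n^2\}-1\big].$$

**X4** $\lim_{\eta\to0}\limsup_nB\,\mathbb E[w\mathbf 1\{\operatorname{dist}(z,\mathcal D)\le\eta\}]=0$.

The next condition is needed only for the Sign penalty.

**X5** We have $b\ge1/K$. For all unit vectors $v$, $\mathbb E[w\mathbf 1\{z\,x^\top v\le0\}]\ge\|v-u\|_2/K-K/B$. Moreover,
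$$\lim_{\eta\to0}\limsup_n\sup_{\|v\|_2=1}B\,\mathbb E[w\mathbf 1\{|x^\top v|\le\eta/B\}]=0.$$

Some conclusions are sharper under one of the following conditions.

**SG** $\mathbb E[\exp\{(x^\top h)^2/K^2\}\mathbf 1\{|z|\le s\}]\le Ks/B$ for all $s\ge1$ and $\|h\|_2\le1$.

**EL** $x=\Sigma^{1/2}x^\circ$, where $x^\circ$ is spherically distributed, the eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $w$ is a function of $\|x^\circ\|_2$.

**Remark 4.1.** X1 and X2 say that a fraction of order $1/B$ of the sample lies near the classification boundary and is non-degenerate there. They are close to the margin conditions of Chardon *et al.* (2024). X3 is a uniform integrability condition that trades tails against sparsity. X4 is void when $\rho$ is twice continuously differentiable. The disagreement bound in X5 is of the type used by Balcan and Long (2013).

**Proposition 4.1.**

*(a) Let $p$, $\beta_0$, $w$ and the law of $x$ be fixed. Assume that $\mathbb E[w\|x\|_2^2]<\infty$, $A$ is non-singular and $\mathbb P(z\in\mathcal D)=0$. Then X1–X4 hold for weights $w_n\le w$ that converge to $w$ and agree with it on the whole sample with probability tending to one. If also $\mathbb P(x^\top v=0)=0$ for all $v\ne0$, then X5 holds.*

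*(b) Let $p\ge2$, $\nu(0)>0$, $b\ge1/K_0$ and $Bd=o(n)$, where $K_0$ is fixed. Suppose that the orthogonal projection of $x$ on every plane has a density at most $K_0\exp(-\|t\|_2^2/K_0)$. Suppose also that the projection of the measure $w^2d\mathbb P$ has a density at least $1/K_0$ on $\{\|t\|_2\le1/K_0\}$. Then X1–X5 and SG hold.*

*(c) The density bounds in (b) hold if $x\sim N(0,\Sigma)$, with eigenvalues bounded away from zero and infinity, and $w\ge\mathbf 1\{x^\top\Sigma^{-1}x\le p\}$.*

### 4.2 Existence and rate of convergence

As the objective function is bounded, the existence of a minimizer has to be proved. The next theorem locates a whole sublevel set.

**Theorem 4.2.** *Assume X1–X3. Let $I_\lambda$ be a folded penalty or, under X5, the Sign penalty. Let $Bk\bar\lambda_n^2\to0$, and fix $C_0\ge0$ and $\tau>0$. There are constants $\Lambda$ and $C$ such that, for large $n$, the following holds with probability at least $1-\tau$. For every $\lambda\in[\Lambda\sqrt{\log(ep/k)/n},\ \bar\lambda_n]$, every $\beta\in\mathbb R^p$ with*
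$$L_n(\beta)+I_\lambda(\beta)\le L_n(\beta_0)+I_\lambda(\beta_0)+C_0k\lambda^2\tag{1}$$
*satisfies $N_*(\beta-\beta_0)\le C\lambda\sqrt{Bk}$. In particular, global minimizers exist and obey this bound.*

**Remark 4.2.** The smallest admissible $\lambda$ gives the rate $\sqrt{Bk\log(ep/k)/n}$. Replacing up to $nk\lambda^2$ observations by arbitrary points changes $L_n$ by at most $2\|\phi\|_\infty k\lambda^2$, uniformly in $\beta$. Taking $C_0=4\|\phi\|_\infty$ shows that the bound survives such contamination.

## 5 Asymptotic distribution results

### 5.1 Variable selection property

The noise level that the penalty must exceed is
$$\lambda_*=\begin{cases}\sqrt{\log(2p)/n}&\text{under EL, or under SG with }Bk^2=O(n),\\[2pt]\sqrt{(k+\log p)/n}&\text{otherwise.}\end{cases}$$

**Theorem 5.1.** *Assume X1–X4, let $I_\lambda$ be a folded penalty, and let $Bk\bar\lambda_n^2\to0$. For each $\tau>0$ there is $\Lambda$ such that, for large $n$, the following holds with probability at least $1-\tau$. For every $\lambda$ satisfying*
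$$\Lambda\lambda_*\le\lambda\le\min\Big\{\bar\lambda_n,\ \frac{\beta_{\min}}{\Lambda\sqrt B}\Big\},\tag{2}$$
*the oracle estimator $\tilde\beta$ has support $S$ and is the unique global minimizer of $L_n+I_\lambda$ over $\mathbb R^p$.*

**Remark 5.1.** The statement is uniform in $\lambda$, so it covers data-driven choices that fall in the range (2). For the Gaussian designs of Proposition 4.1, with $w\equiv1$ or Mahalanobis weights, one may take $\lambda=\Lambda\sqrt{\log(2p)/n}$ whenever
$$Bk\log(2p)=o(n)\qquad\text{and}\qquad\beta_{\min}\ge\Lambda^2\sqrt{B\log(2p)/n}.$$
For instance, if the active coefficients equal one, it suffices that $k^{3/2}\log(2p)=o(n)$.

The order of the condition on $\beta_{\min}$ cannot be improved, whatever the growth of $B$.

**Proposition 5.2.** *Let $x\sim N(0,I_p)$, $2\le k\le p/2$, $p\to\infty$, $b\ge1$ and $Bk\log p=o(n)$. There is an absolute constant $c>0$ with the following property. For large $n$, every estimator of $S$ errs with probability at least $1/2$ at some $\beta_0$ with $k$ non-null coordinates, norm $b$ and $\beta_{\min}\ge c\sqrt{B\log p/n}$.*

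For the Sign penalty, define
$$g=\operatorname{sign}(\beta_0)-\|u\|_1u\in\mathbb R^S,\qquad\iota=\|A_{S^cS}A_{SS}^{-1}g\|_\infty,$$
with $\iota=0$ if $k=p$. Then $g^\top\beta_0=0$ and
$$\|g\|_2^2=k-\|\beta_0\|_1^2/\|\beta_0\|_2^2 .$$
Thus $g=0$ exactly when the active coefficients have a common absolute value.

**Theorem 5.3.** *Assume X1–X5. Let $\hat\beta$ be computed with the Sign penalty and a deterministic $\lambda$ such that*
$$\lambda/\lambda_*\to\infty,\qquad\lambda\sqrt{Bk}=o(\min\{1,\beta_{\min}\}).$$
*Suppose either that $\|g\|_2=O(1)$, or that SG holds, $B(k+\log p)^2=O(n)$ and $\|g\|_2\lambda\sqrt{Bk}\to0$.*

*(a) If $\limsup\iota<1$, then $\mathbb P(\operatorname{sign}\hat\beta=\operatorname{sign}\beta_0)\to1$.*

*(b) If $\liminf\iota>1$, then $\mathbb P(\operatorname{supp}\hat\beta=S)\to0$.*

*(c) $\hat\beta$ is oracle-equivalent if and only if $\sqrt n\,\lambda\|g\|_2\to0$.*

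**Remark 5.2.** Part (c) needs no irrepresentable condition. In the example with unit coefficients of Remark 5.1, a suitably tuned Sign estimator is oracle-equivalent whenever $k^{3/2}\log(2p)=o(n)$, for every covariance matrix allowed there. Remark 5.1 of BBC states that the Sign estimator converges more slowly than $n^{-1/2}$ when $\sqrt n\lambda\to\infty$. Vectors with $g=0$ are an exception, and they include the vector used in the simulations of that paper.

### 5.2 Asymptotic distribution

**Theorem 5.4.** *Assume X1–X4. Suppose either that $k$ is bounded, or that SG holds and $Bk^2=o(n)$. Let $\hat\beta$ be $\tilde\beta$ or any oracle-equivalent estimator. For every deterministic sequence of non-null vectors $c_n\in\mathbb R^S$,*
$$\frac{\sqrt n\,c_n^\top(\hat\beta-\beta_0)}{(c_n^\top A_{SS}^{-1}V_{SS}A_{SS}^{-1}c_n)^{1/2}}\xrightarrow{D}N(0,1).$$

Combining Proposition 4.1(a) with Theorems 5.1, 5.3 and 5.4 gives the following.

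**Corollary 5.5.** *Consider a fixed model with $\mathbb E[w\|x\|_2^2]<\infty$, $A$ non-singular and $\mathbb P(z\in\mathcal D)=0$. Let $\lambda\to0$ and $\sqrt n\lambda\to\infty$. For SCAD or MCP, $\mathbb P(\hat\beta=\tilde\beta)\to1$ and*
$$\sqrt n(\hat\beta_S-\beta_{0,S})\xrightarrow{D}N(0,A_{SS}^{-1}V_{SS}A_{SS}^{-1}).$$
*If also $\mathbb P(x^\top v=0)=0$ for all $v\neq0$, the Sign estimator is oracle-equivalent if and only if all active coefficients have the same absolute value.*

**Remark 5.3.** The first assertion contains the oracle theorem of BBC and relaxes two of its hypotheses. Hyperplanes need not have probability zero, so discrete covariates are allowed. Also, $\rho$ need not be twice differentiable. This admits the loss of Croux and Haesbroeck (2003), whose derivative $\psi(t)=\exp(-\sqrt{\max(t,c)})$ has a corner.

## 6 Concluding remarks

The oracle theory of BBC extends to ultra-high dimension and unbounded signal strength, with $n/B$ acting as the effective sample size. Folded penalties adapt to $B$ automatically, whereas our tuning for the Sign penalty depends on it.

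The results have some limits. They concern global minimizers and do not guarantee that an algorithm finds them. Under contamination we prove a rate, but not exact selection. Without EL, the optimal order of $\beta_{\min}$ is obtained only when $k=O(\log p)$, or under SG with $Bk^2=O(n)$.

## A Appendix: Proofs

### A.1 Notation and auxiliary results

We write $P$ for expectation, $P_n$ for the empirical mean, and $\sigma_i$ for independent random signs. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line. All statements are for large $n$. We use the following standard facts.

* **T1** (Symmetrization and maximal inequality.) We have $\mathbb E\sup_f|(P_n-P)f|\le2\mathbb E\sup_f|P_n\sigma f|$. For a class of $N$ functions, $\mathbb E_\sigma\max_f|P_n\sigma f|\le\{2\log(2N)\max_fP_nf^2/n\}^{1/2}$.
* **T2** (Ledoux and Talagrand, 1991, Theorem 4.12.) Let $\varphi_i$ be $\ell_i$-Lipschitz with $\varphi_i(0)=0$, let $\Phi$ be convex and increasing, and let $T\subset\mathbb R^n$ be bounded. Then $\mathbb E\Phi(\sup_T|\sum\sigma_i\varphi_i(t_i)|)\le\mathbb E\Phi(2\sup_T|\sum\sigma_i\ell_it_i|)$.
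* **T3** (Talagrand's inequality; Massart, 2000.) If $|f|\le1$ and $Pf^2\le s$ throughout a class, then $Z=\sup_f|(P_n-P)f|$ satisfies $\mathbb P(Z>2\mathbb EZ+C\sqrt{st/n}+Ct/n)\le e^{-t}$.
* **T4** (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1.) For a union of $N$ VC-subgraph classes of index at most $s$, bounded by $M$, and a fixed function $m$, we have $\mathbb E\sup_f|P_n\sigma mf|\le CM\{(s+\log N)Pm^2/n\}^{1/2}$.

Put $\varepsilon=y-F(z)$ and $m=w(|\varepsilon|+e^{-|z|/2})\le2w$. Since $\mathbb E(|\varepsilon|\mid x)\le2e^{-|z|}$, summing X1 over dyadic ranges of $\bar z$ gives
$$P[m\bar z^j]\le C_j/B\quad(j\ge0),\qquad P[w\bar z^{-3/2}]\le C/B.\tag{A.1}$$
If $\|\delta\|_*\le1$, its canonical decomposition gives $|x^\top\delta|\le(M+1)\bar z+R_M(h)$, and $P[wR_M(h)^2]\le\omega_n(M)/B$. Taking $M$ fixed and large, and using X2 for the lower bounds, we get
$$P[m(x^\top\delta)^2]\le C\|\delta\|_*^2/B,\qquad\delta^\top A\delta\asymp\delta^\top V\delta\asymp\|\delta\|_*^2/B.\tag{A.2}$$

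Set $\nu'=0$ on $\mathcal D$, and let $\chi(y,t)=F'(t)\nu(t)+(F(t)-F(z)-\varepsilon)\nu'(t)$, which is $\partial_t\Psi$ outside $\mathcal D$. Both $\Psi$ and $\chi$ are bounded. If $|t-z|\le\bar z/2$, then $F'(t)+|F(t)-F(z)|\le Ce^{-|z|/2}$. Hence
$$w\{|\Psi(y,t)|+|\chi(y,t)|\}\le Cm\qquad\text{for }|t-z|\le\bar z/2.\tag{A.3}$$

Let $\mathcal K=\{N_*\le1\}$ and $\mathcal H=\{h:\|h\|_2\le1,\ \|h\|_1\le\sqrt k\}\subset2\mathcal K$. If $\delta\in\mathcal K$, its canonical decomposition has $|\alpha|\le1$ and $h\in\mathcal H$.

Let $\mathcal N$ be the union of symmetric $1/2$-nets of the unit spheres of all $k$-dimensional coordinate subspaces, chosen so that $\log|\mathcal N|\le Cd$. Split $h\in\mathcal H$ into blocks of $k$ coordinates in decreasing order of magnitude. The block norms sum to at most $2$, so $\mathcal H\subset4\operatorname{conv}\mathcal N$ (cf. Plan and Vershynin, 2013). Therefore the finite set $\mathcal V=\frac12(\mathcal N\cup\{\pm\beta_0\})$ satisfies $\mathcal V\subset\mathcal K\subset10\operatorname{conv}\mathcal V$.

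**Lemma A.1.** *Assume X1 and X3. For $M\ge1$, let $W_M(\delta)=(|x^\top\delta|-5M\bar z)_+$. Then*
$$\mathbb E\sup_{\mathcal K}P_n[wW_M(\delta)^2]\le\frac{16\,\omega_n(M)+o(1)}B,\qquad\mathbb E\sup_{\mathcal K}P_n[m(x^\top\delta)^2]\le\frac CB,\tag{A.4}$$
$$\mathbb E\sup_{\mathcal K}|P_n[\sigma m\,x^\top\delta]|+\mathbb E\sup_{\mathcal H}|P_n[\sigma w\bar z^{-1}x^\top h]|\le C\sqrt{d/(nB)}.\tag{A.5}$$

*Proof.* Jensen's inequality, applied to the exponential function, gives
$$\mathbb E\max_{\mathcal N}P_n[wR_M(h)^2]\le\frac{K_n^2}n\Big\{\log|\mathcal N|+\frac{n\,\omega_n(M)}{BK_n^2}\Big\}=\frac{\omega_n(M)+o(1)}B .$$
For $\delta\in\mathcal K$ we have $W_M(\delta)\le4R_M(h/4)$, with $h/4\in\operatorname{conv}\mathcal N$. Since $R_M^2$ is convex, the first bound follows. The second follows from $|x^\top\delta|\le5M\bar z+W_M(\delta)$ and (A.1).

Similarly, $(x^\top h)^2\le2M^2\bar z^{1/2}+2R_M(h)^2$ gives $\mathbb E\max_{\mathcal N}P_n[w\bar z^{-2}(x^\top h)^2]\le C/B$. Applying T1 over $\mathcal V$ and over $\mathcal N$ proves (A.5). ∎

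Given $\Lambda\ge1$, put $q=\Lambda\sqrt{d/n}$ and $\lambda_0=q/\sqrt k$. By X3, $Bq^2\to0$.

**Lemma A.2.** *Assume X1 and X3. Let $f_\delta=\varphi(y,x,x^\top\delta)$, where $|\varphi|\le C$, $\varphi(y,x,0)=0$ and $\varphi(y,x,\cdot)$ is $\ell$-Lipschitz. Suppose that either*

* *(i) $\ell=Cm$ and $N=N_*$, or*
* *(ii) $\ell=Cw/\bar z$ and $N(\delta)=\|\delta\|_2+\|\delta_{S^c}\|_1/\sqrt k$.*

*Given $\eta,\tau\in(0,1)$ and $\Lambda$ large enough, with probability at least $1-\tau$,*
$$|(P_n-P)f_\delta|\le\eta\{Pf_\delta^2+qN(\delta)/\sqrt B+q^2\}\qquad\text{for all }\delta .$$

*Proof.* Let $Z_j$ be the supremum of the left side over those $\delta$ for which the braces are at most $s_j=2^jq^2$. By T1, T2 and (A.5), $\mathbb EZ_j\le Cs_j/\Lambda$. For large $\Lambda$, T3 gives $\mathbb P(Z_j>\eta s_j/2)\le\exp(-c\eta^22^j\Lambda^2d)$. The sum over $j\ge0$ is at most $\tau$ for large $\Lambda$. For each $\delta$, use the smallest admissible $j$. ∎

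### A.2 Proofs of the results in Section 4

*Proof of Proposition 4.1.* (a) As $w\|x\|_2^2$ is integrable, there are $K_n\to\infty$ with $K_n^2=o(n)$ and $n\mathbb P(w\|x\|_2^2>K_n^2)\to0$. Put $w_n=w\mathbf 1\{w\|x\|_2^2\le K_n^2\}$. Since $e^t-1\le2t$ on $[0,1]$, we have $\omega_n(M)\le2B\,P[w\|x\|_2^2\mathbf 1\{\|x\|_2>M\}]$, which gives X3. Conditions X1 and X4 are immediate.

If X2 failed for $w$ and every $K$, compactness and Fatou's lemma would give $\delta\ne0$ with $P[w^2\mathbf 1\{\nu(z)>0,\ x^\top\delta\ne0\}]=0$. This contradicts $\delta^\top A\delta>0$. As $P(w-w_n)\to0$, X2 holds for $w_n$ with a larger $K$. In X5, the second requirement is void when $K^2\ge2B$, and the third follows from compactness of the sphere.

(b) Integrating the upper density bound over a plane containing $u$ and $h$ gives SG, and hence X1. On $\{R_M(h)>0\}$ we have $R_M(h)^2\le(x^\top h)^2-M^2\bar z^{1/2}$. Thus SG alone implies, for $\|h\|_2\le1$,
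$$P\big[e^{R_M(h)^2/K^2}-1\big]\le\frac KB\sum_{j\ge0}2^{j+1}\exp(-M^22^{j/2}/K^2).\tag{A.6}$$
This gives X3 with $K_n=K$.

If $\|\delta\|_*=1$, write $\delta=c_1Bu+c_2v$, where $v\perp u$ is a unit vector and $c_1^2+c_2^2=1$. Under $w^2d\mathbb P$, the pair $(Bx^\top u,x^\top v)$ has density at least $c/B$ on a fixed disc about the origin. If the disc is small, the corresponding event lies in $\Omega$, because $\nu(0)>0$. This proves X2.

One-dimensional projections have bounded densities, which gives X4 and the last part of X5. Finally, $\{z\,x^\top v\le0\}$ contains a wedge of angle at least $\|v-u\|_2$, which gives the disagreement bound.

(c) The bounds are clear for $w\equiv1$. Given a planar projection $t$, the variable $x^\top\Sigma^{-1}x$ equals $O(\|t\|_2^2)$ plus an independent $\chi^2_{p-2}$ variable. Since $\mathbb P(\chi^2_{p-2}\le p-2)\ge1/2$, the weight costs at most a factor $2$ for small $t$. ∎

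*Proof of Theorem 4.2.* We may replace $\tau$ by a fixed multiple of itself. We work on the event $P_nm\le C/(\tau B)$. Integrating $\Psi$ gives
$$\phi(y,t)-\phi(y,z)=D(z,t)-\varepsilon\int_z^t\nu,\qquad D(z,t)=\int_z^t(F(s)-F(z))\nu(s)\,ds\ge0.\tag{A.7}$$
On $\Omega$, $z$ is bounded and $D(z,t)\ge c_0\min\{(t-z)^2,1\}$, because $\nu$ is Lipschitz. Hence $L_n(\beta_0+\delta)-L_n(\beta_0)\ge P_nf_\delta$, where
$$f_\delta=c_0w\mathbf 1_\Omega\min\{(x^\top\delta)^2,1\}-w\varepsilon\int_z^{z+x^\top\delta}\nu .$$

As a function of $t=z+x^\top\delta$, $f_\delta$ is bounded by $Cm$ and is $Cm$-Lipschitz. For large $M$, it oscillates by at most $m\bar\nu(M)$ on each of $[M,\infty)$ and $(-\infty,-M]$, where $\bar\nu(M)=\int_M^\infty\nu\to0$. By X2, (A.1) and (A.2),
$$Pf_\delta\ge c\min(\|\delta\|_*^2,1)/B,\qquad Pf_\delta^2\le C\min(\|\delta\|_*^2,1)/B.\tag{A.8}$$
Apply Lemma A.2(i) with any small $\eta$. For large $\Lambda$, with probability at least $1-\tau$, all $\delta$ satisfy
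$$L_n(\beta_0+\delta)-L_n(\beta_0)\ge c\min(\|\delta\|_*^2,1)/B-\eta\{qN_*(\delta)/\sqrt B+q^2\}.\tag{A.9}$$
From now on, $\lambda\in[\lambda_0,\bar\lambda_n]$, the vector $\beta=\beta_0+\delta$ satisfies (1), and $r=\|\delta\|_*$.

**Folded penalties, Step 1: $r<1$.** By (1) and (A.7), $I_\lambda(\beta)\le CP_nm+Ck\lambda^2$. So $\beta$ belongs to
$$\mathcal C=\Big\{\beta:\sum_j\min(\lambda_0|\beta_j|,\lambda_0^2)\le R_0/B\Big\},$$
where $R_0\ge1$ depends on $\tau$ but not on $\Lambda$.

Split $\beta\in\mathcal C$ as $\beta^1+\beta^2$, where $\beta^1$ keeps the coordinates exceeding $\lambda_0$ in absolute value. Then $\beta^1$ has at most $s=\min\{p,\lceil R_0/(B\lambda_0^2)\rceil\}$ non-null coordinates. Since $s\ge k$,
$$s+\log\binom ps\le2s\log(ep/k)\le CR_0n/(B\Lambda^2).$$
Moreover, $\|\beta^2\|_2^2\le\lambda_0\|\beta^2\|_1\le R_0/B$, so $\beta^2\in R_0(Bq)^{-1}\mathcal H$. Let $[t]$ denote $t$ clipped to $[-2M,2M]$. By T4 and (A.5),
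$$\mathbb E\sup_{\mathcal C}\big|P_n(\sigma m[x^\top\beta^1])\big|\le\frac{CMR_0}{\Lambda B},\qquad\mathbb E\sup_{\mathcal C}\big|P_n(\sigma m\,x^\top\beta^2)\big|\le\frac{CR_0}{\Lambda B}.\tag{A.10}$$

In $f_\delta$, replace $t=x^\top\beta$ by $\tilde t=[x^\top\beta^1]+x^\top\beta^2$. If $|x^\top\beta^2|\le M$, then either $t=\tilde t$ or both lie in the same half-line beyond $\pm M$. So the replacement changes $f_\delta$ by at most $m\bar\nu(M)+Cm|x^\top\beta^2|/M$. By (A.1), (A.2), T1, T2 and (A.10), $\mathbb E\sup_{\mathcal C}P_n[m|x^\top\beta^2|]\le CR_0/B$.

The value of the modified function at $\tilde t=0$ contributes at most $C/\sqrt{nB}$ to the expected deviation. The rest is bounded by T1, T2 and (A.10). Altogether,
$$B\,\mathbb E\sup_{\mathcal C}|(P_n-P)f_\delta|\le C\{\bar\nu(M)+R_0/M+MR_0/\Lambda+\sqrt{B/n}\}.$$
Choose $M$ and then $\Lambda$ large. With probability at least $1-\tau$, the supremum is below $c/(2B)$, with $c$ as in (A.8). Since (1) gives $P_nf_\delta\le Ck\lambda^2=o(1/B)$, we conclude that $r<1$.

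**Folded penalties, Step 2: the rate.** Considering $t\le\lambda$ and $t>\lambda$ separately shows that $\lambda t/\sqrt B\le a_0J_\lambda(t)+t^2/B$. Hence every vector $v$ satisfies
$$\lambda\|v_{S^c}\|_1/\sqrt B\le a_0I_\lambda(v_{S^c})+\|v\|_*^2/B.\tag{A.11}$$
From (1) and (A.9),
$$cr^2/B+I_\lambda(\delta_{S^c})\le Ck\lambda^2+\eta\lambda\{\sqrt k\,r+\|\delta_{S^c}\|_1\}/\sqrt B .$$
For small $\eta$, (A.11) yields $r^2/B+I_\lambda(\delta_{S^c})\le Ck\lambda^2$. A second use of (A.11) gives $\|\delta_{S^c}\|_1\le Ck\lambda\sqrt B$, as required.

**Sign penalty, Step 1: the direction.** Here $b\asymp B$. Write $\beta=\gamma v$ with $\gamma\ge0$ and $\|v\|_2=1$, taking $v=-u$ if $\beta=0$. Put $\theta=\|v-u\|_2$. Then (1) implies
$$L_n(\beta)-L_n(\beta_0)+\lambda\sqrt B\|v_{S^c}\|_1\le\lambda\sqrt{Bk}\,\theta+C_0k\lambda^2.\tag{A.12}$$
Fix $K_1>1$ with $\int_0^{K_1-1}\nu>0$. Then $D(z,t)\ge c$ whenever $|z|\ge K_1$ and $zt\le0$. Define
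$$\tilde f_h=w\mathbf 1\{|z|\ge K_1\}\min\{1,(x^\top h/z-1)_+\}$$
and take $h=b(u-v)$, so that $x^\top h/z-1=-b\,x^\top v/z$. Thus $\tilde f_h>0$ only if $z\,x^\top v<0$, and (A.7) gives
$$L_n(\beta)-L_n(\beta_0)\ge cP_n\tilde f_h-CP_nm .$$

Also, $\tilde f_h=w$ if $|z|\ge K_1$ and $z\,x^\top(u+v)\le0$. The unit vector along $u+v$ is at distance at least $\theta/2$ from $u$, and if $v=-u$ the second condition always holds. So X5 and X1 give $P\tilde f_h\ge\theta/(2K)-C/B$.

Since $\tilde f_h^2\le\tilde f_h$, Lemma A.2(ii) yields
$$P_n\tilde f_h\ge c\theta-C/B-\eta\lambda\sqrt B(\sqrt k\,\theta+\|v_{S^c}\|_1).$$
Insert this in (A.12), take $\eta$ small and use $\lambda\sqrt{Bk}\to0$. We obtain
$$\theta+\lambda\sqrt B\|v_{S^c}\|_1\le R_0/B,\tag{A.13}$$
where $R_0$ does not depend on $\Lambda$. In particular, $N_*(b(v-u))\le2R_0/(q\sqrt B)$.

**Sign penalty, Step 2: the length.** Let $\zeta(t)=\min\{1,(2-|t|)_+\}$ and suppose that $\gamma\ge M^2b$. If $|b\,x^\top v|\ge1/M$, then $\gamma x^\top v$ and $M^2b\,x^\top v$ lie in the same half-line beyond $\pm M$. Therefore
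$$f_{\gamma v-\beta_0}\ge\underline f_v:=f_{M^2bv-\beta_0}-m\bar\nu(M)-Cm\,\zeta(Mb\,x^\top v).$$
For large $M$, $\|M^2bv-\beta_0\|_*\ge(M^2-1)b/B\ge1$. By (A.8), (A.1) and the last part of X5, we can fix $M$ so that $P\underline f_v\ge c/B$ for all unit $v$.

The difference $\underline f_v-\underline f_u$ is a $CM^2m$-Lipschitz function of $b\,x^\top(v-u)$ that vanishes at zero. Over unit vectors $v$ with $N_*(b(v-u))\le2R_0/(q\sqrt B)$, T1, T2 and (A.5) give
$$\mathbb E\sup_v|(P_n-P)\underline f_v|\le C/\sqrt{nB}+CM^2R_0/(\Lambda B).$$
For large $\Lambda$, with probability at least $1-\tau$, it follows that $L_n(\beta)-L_n(\beta_0)\ge c/(2B)$. But the right side of (A.12) is $o(1/B)$ by (A.13). Hence $\gamma<M^2b$.

**Sign penalty, Step 3: the rate.** From $\delta=\gamma(v-u)+(\gamma-b)u$ we get $r\le M^2(R_0+1)$ and $\|\delta_{S^c}\|_1\le M^2B\|v_{S^c}\|_1$. If $r\le1/2$, the canonical decomposition of $\delta$ gives $\beta=(1+\alpha)\beta_0+h$ and
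$$\theta\le2\|h\|_2/\{(1+\alpha)b\}\le4r/b.\tag{A.14}$$
Otherwise $\theta\le2R_0r/B$ by (A.13). So (A.9) with $\eta\le1/(2M^2)$ and (A.12) give, with constants that depend on $\tau$,
$$cr^2/B+\tfrac12\lambda\sqrt B\|v_{S^c}\|_1\le C\lambda\sqrt{k/B}\,r+Ck\lambda^2.$$
Thus $r\le C\lambda\sqrt{Bk}$ and $\|\delta_{S^c}\|_1\le Ck\lambda\sqrt B$.

For both types of penalty, the set (1) lies in a compact set on which the objective is continuous. For the Sign penalty, this set excludes the origin because $\|\beta_0\|_*\ge c$. Hence minimizers exist. ∎

### A.3 The oracle estimator

In this subsection we assume X1–X4.

**Lemma A.3.** *Let $r_n\to0$. Uniformly over $\beta,\beta'\in\beta_0+r_n\mathcal K$ and $a\in\mathbb R^p$,*
$$|a^\top\{\nabla L_n(\beta)-\nabla L_n(\beta')-A(\beta-\beta')\}|\le o_{\mathbb P}(1)\,N_*(a)N_*(\beta-\beta')/B.$$

*Proof.* Let $A_n(\delta)=P_n[w\chi(y,z+x^\top\delta)xx^\top]$. By integration along segments, it suffices to show that $a^\top(A_n(\delta)-A)v=o_{\mathbb P}(1/B)$, uniformly over $a,v\in\mathcal K$ and $\delta\in r_n\mathcal K$.

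First take $\delta=0$, where $\mathbb EA_n(0)=A$. By bilinearity we may take $a,v\in\mathcal V$. Clip $x^\top a$ and $x^\top v$ at $\pm5M\bar z$. By (A.3), (A.4) and the Cauchy–Schwarz inequality, this changes the expected maximal deviation by at most $C\{\omega_n(M)+o(1)\}^{1/2}/B$. After clipping, T1 and (A.1) bound it by $CM^2\sqrt{d/(nB)}=o(1/B)$. Let $n\to\infty$ and then $M\to\infty$.

It remains to bound $P_n[w\Gamma(x^\top\delta)(x^\top v)^2]$, where $\Gamma(s)=|\chi(y,z+s)-\chi(y,z)|\le C$. We have $(x^\top v)^2\le50M^2\bar z^2+2W_M(v)^2$. If $|x^\top\delta|>10r_nM\bar z$, then $5M\bar z\le W_M(\delta/r_n)$. Hence
$$w\Gamma(x^\top\delta)(x^\top v)^2\le Cw\{W_M(v)^2+W_M(\delta/r_n)^2\}+50M^2w\bar z^2\Gamma^*,\qquad\Gamma^*=\sup_{|s|\le10r_nM\bar z}\Gamma(s).$$
The first term is controlled by (A.4).

For fixed $M$, we claim that $P[w\bar z^2\Gamma^*]=o(1/B)$. The region $|z|>M'$ contributes at most $C/(M'B)$, by (A.3) and (A.1). A small neighbourhood of $\mathcal D$ contributes an arbitrarily small multiple of $1/B$, by X4. On the remaining region $\Gamma^*\to0$ uniformly, and X1 applies. Letting $M\to\infty$ ends the proof. ∎

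Let $\mathcal A\subset2\mathcal K$ be the set of $a$ with $\|a\|_*\le1$ and at most one non-null coordinate outside $S$. Put $k_1=k+\log p$.

**Lemma A.4.** *Assume SG and $Bk_1^2=O(n)$, and let $r=r_n\to0$. Uniformly over $a\in\mathcal A$ and $\delta\in\mathbb R^S$ with $\|\delta\|_*\le r$,*
$$a^\top\{\nabla L_n(\beta_0+\delta)-\nabla L_n(\beta_0)-A\delta\}=O_{\mathbb P}(r^2/B+k_1/n).$$

*Proof.* Choose a finite $\mathcal A_0\subset\mathcal A$ with $\mathcal A\subset2\operatorname{conv}\mathcal A_0$ and $\log|\mathcal A_0|\le Ck_1$. We first bound fourth moments.

Put $\kappa=\sqrt{n/B}$, $U_0=(|x^\top a|-2\bar z)_+$ and $Y=\min(U_0^4/\kappa,U_0^2)$. Since $U_0\le R_1(h)$ for the canonical $h$ of $a$, (A.6) gives
$$P\big[e^{Y/(2K^2)}-1\big]\le C\kappa^{-1}P\big[U_0^4e^{U_0^2/(2K^2)}\big]\le C/(B\kappa).$$
As in Lemma A.1, $\mathbb E\max_{\mathcal A_0}\sum_iY_i\le C(k_1+\kappa)\le C\kappa$. Separating the terms with $U_{0,i}^2\le\kappa$ from the others shows that $(\sum_iU_{0,i}^4)^{1/2}\le\kappa+2\sum_iY_i$. Let $U(a)=(|x^\top a|-4\bar z)_+$. By convexity and (A.1),
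$$Q=\sup_{\mathcal A}\{P_n[U(a)^4+m(x^\top a)^4]\}^{1/2}\qquad\text{satisfies}\qquad\mathbb EQ\le C/\sqrt B .$$

Now write $w\{\Psi(y,z+s)-\Psi(y,z)\}=\varphi_1(s)+\varphi_2(s)$, where
$$\varphi_1(s)=w\{F'(z)\nu(z)s-\varepsilon(\nu(z+s)-\nu(z))\}.$$
Taylor's formula gives $|\varphi_2(s)|\le Cms^2$ if $|s|\le\bar z/2$. Otherwise $|\varphi_2(s)|\le Cs^2$.

Put $s=x^\top\delta=r\,x^\top v$, with $v\in\mathcal A$. If $|s|>\bar z/2$ and $r\le1/16$, then $U(v)\ge|x^\top v|/2\ge4\bar z$, and so $|x^\top a|(x^\top v)^2\le C\{U(a)^4+U(v)^4\}$. Therefore
$$P_n|x^\top a\,\varphi_2(x^\top\delta)|\le Cr^2(P_nm+Q^2)=O_{\mathbb P}(r^2/B).$$

The function $\varphi_1$ is $Cm$-Lipschitz, and $P[x^\top a\,\varphi_1(x^\top\delta)]=a^\top A\delta$. Let $Z_a=\sup_\delta|P_n[\sigma\,x^\top a\,\varphi_1(x^\top\delta)]|$. For $t>0$, T2 gives
$$\mathbb E_\sigma e^{tZ_a}\le\mathbb E_\sigma\exp\Big(Ctr\max_{v\in\mathcal A_0}|P_n[\sigma m\,x^\top a\,x^\top v]|\Big)\le2|\mathcal A_0|\exp(Ct^2r^2Q^2/n).$$
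Thus $\mathbb E\max_{\mathcal A_0}Z_a\le Cr\sqrt{k_1/n}\,\mathbb EQ\le C(r^2/B+k_1/n)$. Symmetrization and linearity in $a$ complete the proof. ∎

**Lemma A.5.** *With probability tending to one, $\tilde\beta$ exists and is unique. Moreover, $\tilde\delta=\tilde\beta-\beta_0$ satisfies $\|\tilde\delta\|_*=O_{\mathbb P}(\sqrt{Bk/n})$, and*
$$\|\nabla L_n(\tilde\beta)\|_\infty=O_{\mathbb P}(\lambda_*/\sqrt B),\qquad\max_{j\in S}|\tilde\beta_j/\beta_{0j}-1|=o_{\mathbb P}(1)+O_{\mathbb P}(\lambda_*\sqrt B/\beta_{\min}).$$

*Proof.* The proof of Theorem 4.2 applies with the parameter restricted to $\mathbb R^S$, the same weights, and $p=d=k$. Use it with $J_\lambda(t)=\min(\lambda t,\lambda^2)$, $\lambda=\Lambda/\sqrt n$ and $C_0=1$. Every $\beta\in\mathbb R^S$ with $L_n(\beta)\le L_n(\beta_0)$ then satisfies (1), which gives existence and the rate. Lemma A.3 and (A.2) give uniqueness. Note that $\nabla_SL_n(\tilde\beta)=0$. We set $\tilde\beta=\beta_0$ when there is no unique minimizer.

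For any deterministic $a_1,\dots,a_p\in C\mathcal K$, T1 and (A.4) give
$$\max_j|a_j^\top\nabla L_n(\beta_0)|=O_{\mathbb P}\big(\sqrt{\log(2p)/(nB)}\big).\tag{A.15}$$

*General case.* Take the canonical vectors $a_j=e_j$. By Lemma A.3 and (A.2), $\|\nabla L_n(\tilde\beta)-\nabla L_n(\beta_0)\|_\infty=O_{\mathbb P}(\|\tilde\delta\|_*/B)$. Also, $|\tilde\beta_j/\beta_{0j}-1|\le\|\tilde\delta\|_*(1+1/\beta_{\min})$. Both claims follow.

*Case SG with $Bk^2=O(n)$.* If $\log p>k$, the general case suffices. Otherwise Lemma A.4 applies at $\tilde\delta$, with error $O_{\mathbb P}(k/n)=O_{\mathbb P}((nB)^{-1/2})$.

For $j\notin S$, let $a_j=e_j-A_{SS}^{-1}A_{Sj}$. Then $a_j^\top Aa_j\le A_{jj}$, so $a_j\in C\mathcal A$ by (A.2). Moreover, $a_j^\top A\tilde\delta=0$ and $\nabla_jL_n(\tilde\beta)=a_j^\top\nabla L_n(\tilde\beta)$. The first claim follows from (A.15).

For $j\in S$, the map $\delta\mapsto h_j$ on $\mathbb R^S$ is linear and bounded by $\|\delta\|_*$. By (A.2), it equals $Ba_j^\top A\delta$ for some $a_j\in\mathbb R^S$ with $\|a_j\|_*\le C$. Since $a_j^\top\nabla L_n(\tilde\beta)=0$, the canonical decomposition of $\tilde\delta$ has $\|h\|_\infty=O_{\mathbb P}(\lambda_*\sqrt B)$. As $\alpha=o_{\mathbb P}(1)$, the second claim follows.

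*Case EL.* Let $E=\Sigma^{1/2}\mathbb R^S$. For $j\notin S$, let $a_j=e_j-\Sigma_{SS}^{-1}\Sigma_{Sj}\in C\mathcal K$, so that $\Sigma^{1/2}a_j\perp E$. Reflecting any $x_i^\circ$ in $E$ preserves the law of the sample and leaves $w(x_i)$, $x_{i,S}$ and $\tilde\beta$ unchanged. It changes the sign of every $x_i^\top a_j$. Hence the vector with entries
$$a_j^\top\nabla L_n(\tilde\beta)=P_n[w\Psi(y,x^\top\tilde\beta)\,x^\top a_j]$$
keeps its law when random signs are inserted.

Take $r_n\to0$ with $\mathbb P(\tilde\delta\in r_n\mathcal K)\to1$, and fix $M$ large. If $|x^\top\tilde\delta|\le\bar z/2$, then (A.3) applies. Otherwise $5M\bar z\le W_M(\tilde\delta/r_n)$. So for $a\in\mathcal K$,
$$w^2\Psi(y,x^\top\tilde\beta)^2(x^\top a)^2\le C\{m(x^\top a)^2+wW_M(a)^2+wW_M(\tilde\delta/r_n)^2\}.$$
By (A.4), the empirical mean of the right side is $O_{\mathbb P}(1/B)$, uniformly in $a$. T1 now gives the first claim.

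Next write $\Sigma^{1/2}\tilde\delta=\tilde\alpha\Sigma^{1/2}\beta_0+v$, with $v\in E$ orthogonal to $\Sigma^{1/2}\beta_0$. Apply to all the $x_i^\circ$ an orthogonal map that preserves $E$ and fixes $\Sigma^{1/2}\beta_0$. This preserves the law of the sample and transforms $v$ by the same map. Hence $v$ is spherically distributed in dimension $k-1$. Since $\|v\|_2\le C\|\tilde\delta\|_*$,
$$\|\Sigma^{-1/2}v\|_\infty=O_{\mathbb P}\big(\|v\|_2\sqrt{\log(2k)/k}\big)=O_{\mathbb P}(\lambda_*\sqrt B).$$
Finally, $|\tilde\alpha|\,b/B=\|\tilde\alpha\beta_0\|_*\le C\|\tilde\delta\|_*$ and $b\ge\sqrt k\beta_{\min}$. Thus $|\tilde\alpha|=o_{\mathbb P}(1)+O_{\mathbb P}(\sqrt{B/n}/\beta_{\min})$, which proves the second claim. ∎

### A.4 Proofs of the results in Section 5

*Proof of Theorem 5.1.* We may suppose that the range (2) is non-empty, so that $\beta_{\min}\ge\Lambda^2\lambda_*\sqrt B$. We work on an event of probability at least $1-\tau$ on which the bounds of Theorem 4.2 and Lemmas A.3 and A.5 hold. This event does not depend on $\lambda$, and enlarging $\Lambda$ does not change the constants in these bounds.

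Let $\hat\beta$ be a minimizer, and let $v=\hat\beta-\tilde\beta=\alpha\beta_0+h$ be the canonical decomposition. Then $N_*(v)\le C\lambda\sqrt{Bk}$, and so
$$N_*(v)^2\le2\|v\|_*^2+C\lambda\sqrt B\|v_{S^c}\|_1 .$$
Integrate Lemma A.3 along the segment from $\tilde\beta$ to $\hat\beta$, and use (A.2) and Lemma A.5. This gives
$$L_n(\hat\beta)-L_n(\tilde\beta)\ge2c\|v\|_*^2/B-\eta\lambda\|v_{S^c}\|_1/\sqrt B,\qquad\eta=C/\Lambda+o(1).$$
Take $\Lambda$ so large that $\eta\le\min(c,1/a_0)$. By (A.11),
$$L_n(\hat\beta)-L_n(\tilde\beta)+I_\lambda(\hat\beta_{S^c})\ge c\|v\|_*^2/B .$$
Let $S'=\{j\in S:|\hat\beta_j|<a_0\lambda\}$. On $S\setminus S'$ the penalty of $\hat\beta$ takes its maximal value. Minimality of $\hat\beta$ therefore implies
$$c\|v\|_*^2/B\le a_0\lambda^2|S'|.$$

For large $\Lambda$ and $n$, we have $|\tilde\beta_j|\ge\frac34|\beta_{0j}|$ on $S$, $|\alpha|\le1/8$ and $a_0\lambda\le\beta_{\min}/8$. Thus each $j\in S'$ satisfies
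$$|h_j|\ge|\tilde\beta_j|-|\hat\beta_j|-|\alpha\beta_{0j}|\ge|\beta_{0j}|/2\ge\Lambda\lambda\sqrt B/2 .$$
Hence $\|v\|_*^2/B\ge\Lambda^2\lambda^2|S'|/4$. If $\Lambda^2>4a_0/c$, the two bounds force $S'=\emptyset$ and $v=0$. ∎

*Proof of Proposition 5.2.* Let $\mu=c\sqrt{B\log p/n}$, so that $k\mu^2\to0$. Let $\beta^\circ$ have equal positive entries in its first $k-1$ coordinates, zeros elsewhere, and squared norm $b^2-\mu^2$. The vectors $\beta^\circ+\mu e_j$, $k\le j\le p$, belong to the stated class and have distinct supports.

Put $s=\mu x_j$, which is independent of $x^\top\beta^\circ$. Since $F'(t)\le e^{-|t|}$, the Kullback–Leibler divergence of one observation under $\beta^\circ+\mu e_j$ from one under $\beta^\circ$ is at most
$$\tfrac12\,\mathbb E\big[e^{-|x^\top\beta^\circ|}\big]\,\mathbb E\big[s^2e^{|s|}\big]\le C\mu^2/B .$$
By Fano's inequality, the maximal error probability is at least $1-(Cc^2\log p+\log2)/\log(p/2)$. This exceeds $1/2$ for small $c$ and large $p$. ∎

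*Proof of Theorem 5.3.* Put $r=\lambda\sqrt{Bk}$ and $\vartheta=\lambda\sqrt B/b\asymp\lambda/\sqrt B$. The assumptions give $r\to0$ and $r\|g\|_2\to0$. Since $\sqrt k\beta_{\min}\le B$, they also give $r\sqrt k/B\to0$.

Write $\hat\beta=\gamma v$ with $\|v\|_2=1$, and let $\delta=\hat\beta-\beta_0=\alpha\beta_0+h$ be the canonical decomposition. By Theorem 4.2, $N_*(\delta)=O_{\mathbb P}(r)$. Hence the signs on $S$ are correct with probability tending to one, and $\hat\vartheta=\lambda\sqrt B/\gamma=\vartheta\{1+O_{\mathbb P}(r)\}$.

**Step 1: stationarity.** The one-sided partial derivatives at the minimizer give
$$\nabla L_n(\hat\beta)=-\hat\vartheta(g+\xi+\hat s),\qquad\xi=\|u\|_1u-\|v\|_1v.\tag{A.16}$$
Here $\hat s$ vanishes on $S$, $\|\hat s\|_\infty\le1$, and $\hat s_j=\operatorname{sign}\hat\beta_j$ whenever $j\notin S$ and $\hat\beta_j\ne0$. By (A.14),
$$\|\xi\|_2\le2\sqrt k\|v-u\|_2+\|v_{S^c}\|_1\le C\sqrt k\,N_*(\delta)/B=o_{\mathbb P}(1).\tag{A.17}$$
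Direct computation gives $(g+\xi+\hat s)^\top\hat\beta=0$, which reflects the scale invariance of the penalty. As $g^\top\beta_0=0$, this reads
$$(1+\alpha)\,\xi^\top\beta_0=-(g+\xi)^\top h-\ell,\qquad\text{where }\ell=\|\hat\beta_{S^c}\|_1.\tag{A.18}$$

**Step 2: a comparison point.** Let $g_1=A_{SS}^{-1}g\in\mathbb R^S$ and $\beta^*=\tilde\beta-\vartheta g_1$. Since $g\perp\beta_0$, we have $|g^\top a|\le\|g\|_2\|a\|_*$ for all $a$. With (A.2), this gives $\|g_1\|_*\le CB\|g\|_2$ and $\iota\le C\|g\|_2$. As $\|g\|_2\le\sqrt k$, it follows that $\|\beta^*-\beta_0\|_*=O_{\mathbb P}(r)$. We claim that
$$\sup_{a\in\mathcal A}|a^\top\{\nabla L_n(\beta^*)+\vartheta Ag_1\}|=o_{\mathbb P}(\vartheta).\tag{A.19}$$

By Lemma A.5, $\sup_{\mathcal A}|a^\top\nabla L_n(\tilde\beta)|=o_{\mathbb P}(\vartheta)$. If $\|g\|_2=O(1)$, the claim follows from Lemma A.3. Otherwise apply Lemma A.4 at both $\tilde\beta$ and $\beta^*$. The error is $O_{\mathbb P}(k_1/n+\lambda^2\|g\|_2^2)$. This is $o_{\mathbb P}(\vartheta)$, because $k_1/n=O((nB)^{-1/2})$ and $\lambda^2\|g\|_2^2\le C\vartheta r\|g\|_2$.

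**Step 3: parts (a) and (b).** Let $\Delta=\hat\beta-\beta^*$, so that $N_*(\Delta)=O_{\mathbb P}(r)$ and $\|\Delta_{S^c}\|_1=\ell$. By (A.17) and (A.18),
$$|\xi^\top\Delta|\le(\|\xi\|_2+|\xi^\top\beta_0|)\|\Delta\|_*=o_{\mathbb P}(1)(\|\Delta\|_*+\ell).$$
Also, $|(\hat\vartheta-\vartheta)g^\top\Delta|=o_{\mathbb P}(\vartheta)\|\Delta\|_*$. Hence (A.16) and (A.19) yield
$$\Delta^\top\{\nabla L_n(\hat\beta)-\nabla L_n(\beta^*)\}\le-\vartheta(1-\iota)\ell+o_{\mathbb P}(\vartheta)(\|\Delta\|_*+\ell).$$
Bound the left side below by Lemma A.3 and (A.2), noting that $\ell^2/(kB)=O_{\mathbb P}(\vartheta)\ell$. We get
$$c\|\Delta\|_*^2/B+\vartheta\{1-\iota-o_{\mathbb P}(1)\}\ell\le o_{\mathbb P}(\vartheta)\|\Delta\|_* .$$

If $\limsup\iota<1$, this implies $N_*(\Delta)=o_{\mathbb P}(B\vartheta)$. The same holds for any $\iota$ on the event $\{\ell=0\}$. In either case, Lemma A.3, (A.2) and (A.19) give $\|\nabla_{S^c}L_n(\hat\beta)\|_\infty=\vartheta\{\iota+o_{\mathbb P}(1)\}$. By (A.16),
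$$\|\hat s\|_\infty=\iota\{1+o_{\mathbb P}(1)\}+o_{\mathbb P}(1).$$
Under (a), this is less than one with probability tending to one, which forces $\hat\beta_{S^c}=0$. Under (b), it contradicts $\|\hat s\|_\infty\le1$, so $\mathbb P(\ell=0)\to0$.

**Step 4: part (c).** If $\sqrt n\lambda\|g\|_2\to0$, then $\iota\le C\|g\|_2\to0$ and (a) applies. So for both implications we may work on $\{\ell=0\}$.

Consider the supremum of $|a^\top\nabla L_n(\hat\beta)|$ over $a\in\mathbb R^S$ with $\|a\|_*\le1$. By Lemma A.3 and (A.2), it is of exact order $\|\hat\beta-\tilde\beta\|_*/B$. By (A.16), it equals $\hat\vartheta\{\|g+\xi\|_2^2+(\xi^\top\beta_0)^2\}^{1/2}$, which by (A.18) is of exact order $\vartheta\|g+\xi\|_2$. Thus, with probability tending to one,
$$\|\hat\beta-\tilde\beta\|_*\asymp\lambda\sqrt B\,\|g+\xi\|_2 .$$
By (A.17), Lemma A.5 and $r\sqrt k/B\to0$,
$$\lambda\sqrt B\|\xi\|_2\le C(r/B)\|\delta\|_*\le o(1)\|\hat\beta-\tilde\beta\|_*+o_{\mathbb P}(\sqrt{B/n}).$$
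Therefore $\|\hat\beta-\tilde\beta\|_*=o_{\mathbb P}(\sqrt{B/n})$ if and only if $\sqrt n\lambda\|g\|_2\to0$. ∎

*Proof of Theorem 5.4.* Rescale $c_n$ so that $a=A_{SS}^{-1}c_n$ has $\|a\|_*=1$. The squared denominator is then $a^\top Va\asymp1/B$. Use Lemma A.3 if $k$ is bounded, and otherwise Lemma A.4 restricted to $\mathbb R^S$, with $p=k$. Since $\nabla_SL_n(\tilde\beta)=0$,
$$c_n^\top\tilde\delta=a^\top A\tilde\delta=P_nY+o_{\mathbb P}((nB)^{-1/2}),\qquad Y=w\varepsilon\nu(z)\,x^\top a .$$

The variable $Y$ is centred and has variance $a^\top Va$. With $h$ from the canonical decomposition of $a$, we have $|Y|\le C\max\{Mm\bar z,\ wR_M(h)\}$. For every $\eta>0$, (A.1) then gives
$$B\,P\big[Y^2\mathbf 1\{|Y|>\eta\sqrt{n/B}\}\big]\le CM^3\eta^{-1}\sqrt{B/n}+C\omega_n(M).$$
Letting $n\to\infty$ and then $M\to\infty$ verifies Lindeberg's condition, which proves the result for $\tilde\beta$.

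For an oracle-equivalent estimator, (A.2) gives $|c_n^\top(\hat\beta-\tilde\beta)|\le C\|\hat\beta-\tilde\beta\|_*/B=o_{\mathbb P}((nB)^{-1/2})$ on the event that its support is $S$. ∎
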